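# Cores by unification: the cost of the core when the chase terminates

Claude

*Autonomous unpublished manuscript*

## Abstract

The core is the smallest universal solution of a data exchange problem. The general polynomial algorithms known for extracting it from the result of the chase need a bound on the depth of the nulls, and their exponent grows with that bound. We remove the dependence on depth in two settings: weakly acyclic tgds with arbitrary egds, and arbitrary tgds whose semi-oblivious chase terminates on the given instance. In both, from a successful chase of size $n$ on a ground instance, with at most $k$ atoms per head, we compute the core in time $n^{k+1}\log n$ times a polynomial in the size of the dependencies. For fixed dependencies with single-atom heads the time is $O(n\log^2 n)$. The algorithm repeatedly unifies the Skolem terms of a trigger with a second witness for that trigger.

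We also show that termination of the stronger chase variations does not suffice. For one fixed set of tgds, computing the core is NP-hard on instances where every standard chase sequence has at most quadratic length. For another, no algorithm finds any universal model in time polynomial in the total size of the core chase, unless NP = RP.

**Keywords:** Chase, Data Exchange, Core, Unification, Complexity

## 1 Introduction

The chase takes a database instance and a set of tuple and equality generating dependencies (tgds and egds), and repairs the violations one at a time. When it ends successfully, its result is a universal model [7]. This model is usually redundant. Fagin, Kolaitis and Popa [8] argued that data exchange should materialize its *core*, which is the smallest universal model and is unique up to isomorphism.

As an example, take $I=\{\mathit{Emp}(\mathit{ann}),\mathit{Contract}(\mathit{ann},\mathit{sales})\}$ and the tgds

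$$\begin{aligned}
\mathit{Emp}(x)&\to\exists d\ \mathit{Works}(x,d),\\
\mathit{Works}(x,d)&\to\exists m\ \mathit{Mgr}(d,m),\\
\mathit{Contract}(x,d)&\to \mathit{Works}(x,d).
\end{aligned}$$

If nulls are written as Skolem terms, the semi-oblivious chase adds

$$\mathit{Works}(\mathit{ann},f(\mathit{ann})),\quad \mathit{Mgr}(f(\mathit{ann}),g(f(\mathit{ann}))),\quad \mathit{Works}(\mathit{ann},\mathit{sales}),\quad \mathit{Mgr}(\mathit{sales},g(\mathit{sales})).$$

The first tgd now has two witnesses, $f(\mathit{ann})$ and $\mathit{sales}$. Replace the first by the second everywhere, including inside other terms. Then $g(f(\mathit{ann}))$ becomes $g(\mathit{sales})$, and the core remains. We show that a suitable form of this step is a complete method for computing cores.

Identifying the core of an arbitrary instance is DP-complete [8]. Results of the chase on ground instances are easier. Polynomial algorithms were given in [8] for source-to-target tgds with target egds, and by Gottlob [10] for full target tgds. Gottlob and Nash [11] settled the question left open in [8] with a polynomial algorithm for every fixed set of weakly acyclic tgds and egds. Pichler and Savenkov [15] refined its treatment of egds. Marnette [14] extended polynomial core computation to fixed sets whose semi-oblivious chase terminates on all instances. See [16] for a survey, and [3] for a direct method in the source-to-target case.

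The general results [11, 14, 15] all rely on bounded depth. The method of [11] searches through the possible images of the ancestors of two nulls, so the number of ancestors enters the exponent. This gives no polynomial bound when the dependencies are part of the input. Nor does it give one when the chase terminates only on the instance at hand, the situation studied in [2], since depth can then grow with the data. Ellmauthaler, Krötzsch and Mennicke [6] suggest that the core chase lacks a general implementation because its hard problem concerns the whole instance, whereas that of a chase step concerns one rule.

We show that the exponent need depend on one rule head only. Let the input instance be ground, let $n$ be the size of a successful chase on it, and let $k$ bound the number of atoms in a head.

- For weakly acyclic tgds with arbitrary egds, the core can be computed in time $\|\Sigma\|^{O(1)}n^{k+1}\log n$, where $\|\Sigma\|$ is the size of the dependencies.
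- The same bound holds for arbitrary tgds whenever the semi-oblivious chase terminates on the given instance. That chase need not be run: the algorithm can start from the result of any terminating standard chase, and $n$ is then the size of the latter.
- In both cases, for fixed dependencies with single-atom heads, the time is $O(n\log^2 n)$.

Our starting point is the taxonomy of Grahne and Onet [12]. They observe that the oblivious, semi-oblivious, standard and core chase terminate on increasingly many inputs, that the last two have costlier steps, and that the semi-oblivious chase is often the better choice. We ask what termination of each variation implies about the cost of reaching the core. The answers differ sharply. In the table, $\Sigma$ is fixed and $n$ is the size of the chase named in the row.

| Chase that terminates on the instance | Finding a universal model | Finding the core |
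|---|---|---|
| oblivious or semi-oblivious, tgds | given by the chase | $O(n^{k+1}\log n)$ |
| standard, weakly acyclic tgds and egds | given by the chase | $O(n^{k+1}\log n)$ |
| standard, arbitrary tgds | given by the chase | NP-hard |
| core, arbitrary tgds | not polynomial in $n$ unless NP = RP | not polynomial in $n$ unless NP = RP |

Each lower bound is for one particular set of tgds, on a family of instances where the chase in question is polynomial. We do not claim that these sets terminate on all instances.

Some ingredients have precedents. Lemma 1 is a Skolem-term form of the extension property of homomorphisms used in [11, 14]. Second witnesses are closely related to the *alternative matches* of Krötzsch [13], who showed that a standard chase without them yields a core; see also Gerlach [9]. Merging a null with a sibling has been proposed for the tree-shaped chase of Horn description logics [1]. What we add is that unification keeps an instance closed under subterms, that a local test then detects all redundancy, and that a finite semi-oblivious chase guarantees the occurs check.

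#### Paper outline

Section 2 fixes the notation. Section 3 studies one unification step, and Section 4 derives the algorithms. Sections 5 and 6 prove the lower bounds for the standard chase and the core chase. Section 7 concludes.

## 2 Preliminaries

**Instances and homomorphisms.** An instance $K$ is a set of atoms over constants and nulls, and $\mathrm{dom}(K)$ is the set of values occurring in it. It is *ground* if it has no nulls. Homomorphisms fix constants, and $K\to K'$ means that there is one from $K$ to $K'$. A *core* of a finite $K$ is a minimal $U\subseteq K$ with $K\to U$.

We use these standard facts [8]. A finite instance is its own core if and only if all its endomorphisms are automorphisms. Homomorphically equivalent finite instances have isomorphic cores. A core of an instance satisfies every tgd and egd that the instance satisfies. By the first fact, if $U\subseteq K'$ is a core and $K'\to U$, then there is a *retraction* $K'\to U$, that is, a homomorphism fixing $\mathrm{dom}(U)$.

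**Dependencies.** A tgd $\xi$ has the form $\alpha(\bar x,\bar y)\to\exists z_1\dots z_m\,\beta(\bar x,\bar z)$. Its *frontier* $\bar x$ consists of the variables common to the body $\alpha$ and the head $\beta$, and every $z_i$ occurs in $\beta$. An egd has the form $\alpha\to x=y$. Atoms may contain constants.

Throughout, $\Sigma$ is a finite set of tgds and egds, and $I$ is a finite ground instance. The number $k\ge1$ bounds the number of head atoms in the tgds that have existential variables. A *model* is an instance that contains $I$ and satisfies $\Sigma$. It is *universal* if it is finite and maps into every model.

**The chase.** A *trigger* is a dependency with a homomorphism from its body into the current instance. It is *active* if it violates the dependency. Firing a tgd trigger adds the head, with fresh nulls for $\bar z$. Firing an egd trigger replaces a null everywhere by the value it is equated with, and fails if two distinct constants are equated.

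A *successful chase* is a sequence of firings $I=J_0,\dots,J_N=J$ that ends in a model. Its *size* is $n=N+|J|$. We allow any triggers to be fired, so this covers the standard chase, which fires only active triggers, as well as the oblivious and semi-oblivious chase. The result $J$ is a universal model [7].

For tgds, a *round* fires all active triggers in parallel. If $K\to K'$, the same holds after one round on each, since every trigger on $K$ maps to a trigger on $K'$. The *core chase* [4] takes a core after each round, and stops when no trigger is active. It terminates exactly when a universal model exists.

**Skolem terms.** Give each existential variable $z_i$ of each tgd $\xi$ a function symbol $f_{\xi,i}$ of arity $|\bar x|$. Terms are built from constants with these symbols, and every term other than a constant is treated as a null.

A *demand* is a pair $\tau=(\xi,\bar t)$, where $\bar t$ is a tuple of terms for the frontier. Its *own nulls* are $s_i=f_{\xi,i}(\bar t)$ for $1\le i\le m$. A *witness* for $\tau$ in $K$ is a tuple $\bar w$ with $\beta(\bar t,\bar w)\subseteq K$. No own null of $\tau$ occurs inside $\bar t$ or inside another own null of $\tau$.

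For a set $\Gamma$ of tgds, $\mathrm{Sk}(I,\Gamma)$ is the least instance containing $I$ that contains $\beta(\bar t,\bar s)$ whenever it contains $\alpha(\bar t,\bar u)$ for some $\bar u$. It maps into every model of $I$ and $\Gamma$. It is finite exactly when the semi-oblivious chase terminates on $I$ [14].

**Egds as tgds.** As in [12], let $\Sigma^{tgd}$ be obtained from $\Sigma$ with a new binary symbol $E$. Each egd $\alpha\to x=y$ becomes $\alpha\to E(x,y),E(y,x)$. For each position of each original relation $R$ we add
$$E(x,y),\ R(\dots,x,\dots)\to R(\dots,y,\dots).$$
We write $D$ for the set of atoms of $\mathrm{Sk}(I,\Sigma^{tgd})$ over the original relations. If $\Sigma$ has no egds, then $D=\mathrm{Sk}(I,\Sigma)$.

The instance $D$ may be infinite, and our algorithms never construct it. It maps into every model, as one sees by reading $E$ as equality. If an own null of $(\xi,\bar t)$ occurs in $D$, then $\beta(\bar t,\bar s)\subseteq D$, because the null can first appear in no other way.

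**Weak acyclicity.** If the tgds of $\Sigma$ are weakly acyclic [7], one can assign to each position a natural number, its *rank*, with the following property. Suppose a frontier variable occurs at position $p$ in the body of a tgd. Then $\mathrm{rank}(p)\le\mathrm{rank}(q)$ for each head position $q$ of that variable, and $\mathrm{rank}(p)<\mathrm{rank}(q)$ for each head position $q$ of an existential variable. The rank is the largest number of special edges on a path to the position in the dependency graph, and is computable in polynomial time.

## 3 The unification step

Let $\tau=(\xi,\bar t)$ have own nulls $\bar s$. For a tuple $\bar w$ of terms, define a map $\sigma_{\bar w}$ on terms as follows. It fixes constants, sends each $s_i$ to $w_i$, and sends every other term $f(\bar u)$ to $f(\sigma_{\bar w}(\bar u))$. In particular, it fixes $\bar t$.

**Lemma 1.** *If $\bar w$ is a witness for $\tau$ in $D$, then $\sigma_{\bar w}(D)\subseteq D$.*

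*Proof:* Write $\sigma=\sigma_{\bar w}$ and $S=\mathrm{Sk}(I,\Sigma^{tgd})$. We show $\sigma(S)\subseteq S$ by induction on the construction of $S$. The atoms of $I$ are fixed. Consider a step that adds $\beta'(\bar t',\bar s')$ for a demand $\tau'=(\xi',\bar t')$ because of atoms $\alpha'(\bar t',\bar u)$.

If $\tau'=\tau$, the image of the added atoms is $\beta(\bar t,\bar w)\subseteq S$. Otherwise $\sigma(\bar s')$ is the tuple of own nulls of $(\xi',\sigma(\bar t'))$. By induction $\alpha'(\sigma(\bar t'),\sigma(\bar u))\subseteq S$, so $\beta'(\sigma(\bar t'),\sigma(\bar s'))\subseteq S$. ∎

**Definition 1.** A finite instance $K\subseteq D$ is *closed* if every argument of a null of $K$ is a constant or a null of $K$. A *reduction* of $K$ is a demand $\tau$, with own nulls $\bar s$, together with a witness $\bar w$ for $\tau$ in $K$, such that

- **(R1)** for some $i$, the null $s_i$ occurs in $K$ and $w_i\ne s_i$;
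- **(R2)** for all $i,j$, if $w_i=s_j$ then $w_j=s_j$.

Condition (R2) excludes symmetries. For the head $\exists z_1z_2\,R(z_1,z_2),R(z_2,z_1)$, the tuple $(s_2,s_1)$ is a witness, but $s_1$ and $s_2$ must not be identified.

Call $i$, and $s_i$, *moved* if $w_i\neq s_i$. On the moved indices, draw an edge from $i$ to $j$ when $s_j$ is a subterm of $w_i$. By (R2) it is then a proper subterm. The reduction *passes the occurs check* if this graph is acyclic. In that case define its *unifier* $\pi$ by

$$\pi(c)=c\ \text{ for constants},\qquad \pi(s_i)=\pi(w_i)\ \text{ for moved } i,\qquad \pi(f(\bar u))=f(\pi(\bar u))\ \text{ otherwise}.$$

To see that the recursion ends, let the *height* of a moved null be the length of the longest path from its index. The second clause passes to a term whose moved subterms all have smaller height, and the third passes to proper subterms. The map $\pi$ is the most general unifier of $\bar s$ and $\bar w$ when the moved nulls are read as variables.

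**Lemma 2.** *Let $(\tau,\bar w)$ be a reduction of a closed instance $K$.*

1. *If it fails the occurs check, then $D$ is infinite.*
2. *If it passes, then $\pi(K)$ is closed and has fewer nulls than $K$.*

*Proof:* Put $\bar w^0=\bar s$ and $\bar w^{\ell+1}=\sigma_{\bar w^\ell}(\bar w)$. By (R1) an own null of $\tau$ occurs in $D$, so $\bar w^0$ is a witness in $D$. If $\bar w^\ell$ is a witness in $D$, then Lemma 1, applied to the atoms $\beta(\bar t,\bar w)\subseteq D$, shows that $\bar w^{\ell+1}$ is one too. So all these tuples are witnesses in $D$.

1. If there is an edge from $i$ to $j$, then $w_j^\ell$ is a proper subterm of $w_i^{\ell+1}$. Hence, for $i$ on a cycle, $w_i^\ell$ has depth at least $\ell$. All these terms occur in $D$.

2. For unmoved $i$ we have $w_i^\ell=s_i=\pi(s_i)$ for all $\ell$. For moved $i$, induction on height gives $w_i^\ell=\pi(s_i)$ once $\ell$ exceeds the height of $s_i$. Indeed, $\sigma_{\bar w^{\ell-1}}$ and $\pi$ then agree on the own nulls inside $w_i$, and hence on $w_i$. Thus $\pi=\sigma_{\bar w^m}$, and Lemma 1 gives $\pi(K)\subseteq D$.

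   Let $A$ be $\mathrm{dom}(K)$ without the moved nulls. Each $w_i$ occurs in $K$, and lies in $A$ by (R2). Therefore $\mathrm{dom}(\pi(K))=\pi(A)$. Every null of $\pi(K)$ thus equals $f(\pi(\bar u))$ for some null $f(\bar u)\in A$. Its arguments are constants or occur in $\pi(K)$, because $K$ is closed. Finally, $A$ has fewer nulls than $K$ by (R1). ∎

The instance $\pi(K)$ need not be a subinstance of $K$, and need not satisfy $\Sigma$. Giving up these two properties lets us keep closure under subterms, which is what the next lemma needs.

**Lemma 3.** *Let $K$ be closed, let $D\to K$, and let $U\neq K$ be a core of $K$. Then $K$ has a reduction $(\tau,\bar w)$ in which $\bar w$ is a witness in $U$.*

*Proof:* Since $U\subseteq D\to K\to U$, there is a retraction $e:D\to U$. Some null of $K$ lies outside $\mathrm{dom}(U)$, for otherwise $K=e(K)\subseteq U$. Choose such a null of least depth. It is an own null of a demand $\tau=(\xi,\bar t)$.

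As $K$ is closed, each member of $\bar t$ is a constant or a shallower null of $K$. Hence $e(\bar t)=\bar t$. Put $\bar w=e(\bar s)$. From $\beta(\bar t,\bar s)\subseteq D$ we get $\beta(\bar t,\bar w)\subseteq U$. The chosen null is not fixed by $e$, which gives (R1). If $w_i=s_j$, then $s_j\in\mathrm{dom}(U)$, so $w_j=e(s_j)=s_j$. This gives (R2). ∎

The two lemmas suggest the following algorithm.

> **Algorithm** Reduce$(K)$
> 1. **while** $K$ has a reduction
> 2. &emsp;choose one; **if** it fails the occurs check, **return** DIVERGES
> 3. &emsp;$K:=\pi(K)$, where $\pi$ is its unifier
> 4. **return** $K$

## 4 Computing the core

### 4.1 From a chase result to a closed instance

Fix a successful chase $J_0,\dots,J_N=J$. For a value $a$ occurring in it, let $a^\infty\in\mathrm{dom}(J)$ be what $a$ has become after all egd steps. For every null $u$ of $J$, choose a *representative*, that is, a null $x$ with $x^\infty=u$.

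Suppose the representative of $u$ was created for the variable $z_i$ of $\xi$, with frontier values $\bar a$. We call $\bar a^\infty$ the *parents* of $u$. If the parent relation is acyclic, we can name the values of $J$ by terms:
$$\nu(c)=c\ \text{ for constants},\qquad \nu(u)=f_{\xi,i}(\nu(\bar a^\infty)).$$
Choosing the earliest created representative always makes the parent relation acyclic. Without egds each null represents itself, and $\nu$ is the usual Skolem naming.

**Lemma 4.** *If the parent relation is acyclic, then $\nu(J)$ is closed, and $J$, $\nu(J)$ and $D$ are homomorphically equivalent.*

*Proof:* We have $D\to J\to\nu(J)$, and the arguments of each null of $\nu(J)$ occur in $\nu(J)$. So it suffices to prove $\nu(J)\subseteq D$.

Let $\approx$ be the reflexive and transitive closure of the symmetric relation $E$ in $\mathrm{Sk}(I,\Sigma^{tgd})$. Replacing an argument of an atom of $D$ by an $\approx$-equivalent term gives another atom of $D$.

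We follow the chase and define a map $g$, fixing constants, such that $g(J_j)\subseteq D$ for all $j$. Consider a step that fires a tgd $\xi$ with frontier values $\bar a$. Put $\bar t=\nu(\bar a^\infty)$ if $\nu(\bar a^\infty)\approx g(\bar a)$ componentwise, and put $\bar t=g(\bar a)$ otherwise. Let $g$ send the fresh nulls to the own nulls $\bar s$ of $(\xi,\bar t)$. The body holds in $D$ with frontier $g(\bar a)$, hence also with frontier $\bar t$. So $\beta(\bar t,\bar s)\subseteq D$, and therefore $\beta(g(\bar a),\bar s)\subseteq D$.

At an egd step equating $a$ and $b$, the image of the body lies in $D$. Hence $g(a)\approx g(b)$, and the invariant is again preserved. It also follows that $g(a)\approx g(a^\infty)$ for every value $a$.

We now show $g(u)\approx\nu(u)$ for all $u\in\mathrm{dom}(J)$, by induction on the parent relation. This is clear for constants. Let the representative $x$ of $u$ be created with frontier values $\bar a$. Then $g(\bar a)\approx g(\bar a^\infty)\approx\nu(\bar a^\infty)$. So the first choice of $\bar t$ was made at that step, and $\nu(u)=g(x)\approx g(u)$. Since $g(J)\subseteq D$, we conclude that $\nu(J)\subseteq D$. ∎

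### 4.2 The main theorem

**Theorem 1.** *Let $\Sigma$ be a set of tgds and egds, and let $I$ be a ground instance. Suppose we are given a successful chase of size $n$ with result $J$. Each of the following can be done in time $\|\Sigma\|^{O(1)}n^{k+1}\log n$.*

1. *Either compute the core of $J$, or correctly report that the semi-oblivious chase with $\Sigma^{tgd}$ does not terminate on $I$. In particular, the core is computed whenever $\Sigma$ consists of tgds whose semi-oblivious chase terminates on $I$.*
2. *If the tgds of $\Sigma$ are weakly acyclic, compute the core of $J$, whatever the egds are.*

*Proof:* **Part 1.** Choose earliest representatives and run Reduce$(\nu(J))$. By Lemmas 2 and 4, the current instance $K$ is always closed, and $J\to K\subseteq D\to J$. Each iteration removes a null. If the algorithm returns DIVERGES, then $D$ is infinite by Lemma 2. If it returns $K$, then $K$ is a core by Lemma 3, and so is isomorphic to the core of $J$.

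**Part 2.** Here $D$ may be infinite, and we use ranks to guarantee the occurs check. Let the rank of $f_{\xi,i}$ be the least rank of a position of $z_i$ in the head of $\xi$. A term has the rank of its outermost symbol, and constants have rank $0$. We run Reduce using only reductions that also satisfy

- **(R3)** $\mathrm{rank}(w_i)\le\mathrm{rank}(s_i)$ for all $i$.

We maintain two further invariants.

- **(G1)** Every null of $K$ has larger rank than each of its arguments.
- **(G2)** $K$ has a core $U$ in which each value $u$ occurs only at positions of rank at least $\mathrm{rank}(u)$.

*Initialization.* Give each null of the chase the rank of the symbol for which it was created. We claim that if a null $x$ occurs at position $p$ in some $J_j$, then some null $x'$ with the same final value has rank at most $\mathrm{rank}(p)$. This follows by induction on $j$. A fresh null is its own $x'$. A null copied by a tgd comes from a body position of no larger rank. An occurrence produced by an egd replaces, at the same position, a null with the same final value.

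Choose representatives of least rank. By the claim, a null at position $p$ of $J$ has a representative of rank at most $\mathrm{rank}(p)$. Each parent of $u$ occurs in $J$ at a body position of a frontier variable, and this position has smaller rank than the representative of $u$. So the parent relation is acyclic, and $\nu(J)$ satisfies (G1). The condition in (G2) holds in all of $\nu(J)$, hence in any of its cores.

*One iteration.* An edge from $i$ to $j$ gives $\mathrm{rank}(s_j)<\mathrm{rank}(w_i)\le\mathrm{rank}(s_i)$, by (G1) and (R3). So the occurs check passes. By (R3) and the definition of $\pi$, we have $\mathrm{rank}(\pi(u))\le\mathrm{rank}(u)$ for all $u$. Every null of $\pi(K)$ is $f(\pi(\bar u))$ for some null $f(\bar u)$ of $K$, so (G1) is preserved.

Let $U$ be as in (G2), and let $e:D\to U$ be a retraction. The map $e\circ\pi$ is an automorphism of $U$, so $\pi(U)$ is isomorphic to $U$. Since $\pi(K)\to U\to\pi(U)$, the instance $\pi(U)$ is a core of $\pi(K)$. It satisfies (G2) because $\pi$ does not increase ranks.

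*Termination.* If $K$ is not a core, apply Lemma 3 to the core $U$ of (G2). In the resulting reduction, $w_i$ occurs in $U$ at every head position of $z_i$. So (G2) gives (R3). The algorithm therefore stops only at a core.

**Running time.** Store the terms as a directed acyclic graph with one node per term, and keep a dictionary from symbols and argument tuples to nodes. Final values, representatives and $\nu(J)$ are obtained with $\|\Sigma\|^{O(1)}n$ dictionary operations. The instance $K$ never has more than $n$ atoms. As it is closed, the graph needs only its nulls and constants.

There are at most $\|\Sigma\|n$ iterations. In each, we try for every tgd with existential variables the at most $n^k$ ways of matching its head atoms to atoms of $K$. A match determines $\bar t$ and $\bar w$, and (R1)–(R3) are tested by looking up the own nulls. The occurs check and the computation of $\pi(K)$ take $\|\Sigma\|^{O(1)}n$ further operations on the graph. Each dictionary operation costs $\|\Sigma\|^{O(1)}\log n$. ∎

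Part 1 allows unbounded depth even for fixed $\Sigma$. For example, the tgd $P(x,y),T(x,u,v)\to\exists w\,T(y,v,w)$, started with one $T$-atom at the beginning of a $P$-path, has a semi-oblivious chase of linear size and linear depth.

Some dependence of the exponent on $k$ is unavoidable (compare [10]). Fire the tgd $\to\exists z_1\dots z_c\bigwedge_{i<j}\mathit{Edge}(z_i,z_j)$ once on a ground, loop-free, symmetric graph. The core has no nulls exactly when the graph has a $c$-clique. So a running time $F(\Sigma)\,n^{O(1)}$, with $F$ computable, would imply FPT = W[1].

### 4.3 Single-atom heads

**Theorem 2.** *Fix $\Sigma$ with $k=1$. Suppose that its tgds are weakly acyclic, or that it consists of tgds whose semi-oblivious chase terminates on the ground instance $I$. Then the core can be computed from a successful chase of size $n$ on $I$ in time $O(n\log^2 n)$.*

*Proof:* We run the algorithm of Theorem 1 incrementally. Under the assumptions, the occurs check always passes and can be omitted. Store one record for each atom and one record $f(\bar v)=v$ for each null, where $\bar v$ and $v$ are node identifiers.

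To apply a reduction, delete the records of the moved nulls that occur in $K$, and merge the node of each such $s_i$ with that of $w_i$. The graph stays acyclic, and every node now unfolds to the $\pi$-image of its old term. Then, while two records have the same left side, merge their right sides, and discard duplicate records. The outcome represents $\pi(K)$ with one node per term.

As in congruence closure [5], a merge of two nulls renames the node that accounts for fewer occurrences in the initial records. A null merged with a constant is renamed to the constant, which is never renamed. Each occurrence is thus renamed $O(\log n)$ times, giving $O(n\log n)$ record changes in all.

To find reductions, keep for each tgd with existential variables a table of the tuples $(\bar t,\bar w)$ with $\beta(\bar t,\bar w)\subseteq K$. Each atom contributes at most one row, which carries the number of that atom. When (R3) is used, the row also stores the ranks of $\bar w$. The rank at an occurrence can only fall, so this causes $O(n)$ further changes. For every set of columns, keep the rows in a balanced tree with subtree counts, sorted by these columns and then by row number.

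For a given demand, (R1)–(R3) form a Boolean combination of a constant number of conditions of the form "column = value". By inclusion and exclusion, its reductions in any interval of row numbers can be counted in time $O(\log n)$. Binary search then finds one in time $O(\log^2n)$.

We keep the set of demands with a positive count, and recount a demand only when one of its rows or null records changes. There are $O(n\log n)$ changes and $O(n)$ reductions, which gives the bound. ∎

### 4.4 A new chase variation

Unification can also take the place of the core step during the chase. For a set of tgds, the *unifying chase* starts with $K_0=I$. It obtains $K_{t+1}$ by firing all active triggers on $K_t$, using the own nulls of their demands, and then applying Reduce. It stops when no trigger is active.

**Corollary 1.** *Let $\Sigma$ be a set of tgds whose semi-oblivious chase terminates on the ground instance $I$. Then the unifying chase returns the core of the universal models, in no more rounds than the core chase. For fixed $\Sigma$, each round takes time polynomial in the current instance.*

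*Proof:* Firing triggers with their own nulls preserves closedness. As $D$ is finite, Reduce never returns DIVERGES. So every $K_t$ is closed, contains $I$, and has no reduction. By Lemma 3, whenever $D\to K_t$, the instance $K_t$ is a core of $D$ and hence a model. In particular, if the process stops at $K_t$, then $K_t$ is a model, so $D\to K_t$ and the result is the core.

Let $I_0,\dots,I_T$ be the core chase. Induction on $t$ gives $I_t\to K_t$. So if round $T$ is reached, then $D\to I_T\to K_T$, and the process stops. The time per round is bounded as in Theorem 1. ∎

The intermediate instances are contained in $D$. We do not claim that they are as small as those of the core chase.

## 5 Cores and the standard chase

We now assume only that some chase has terminated. It remains easy to recognize whether its result is already a core. The proof adapts the sifting technique for permutation groups [17].

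**Proposition 1.** *For a fixed set of tgds, given a successful chase $J_0,\dots,J_N=J$ on a ground instance, one can test in polynomial time whether $J$ is a core.*

*Proof:* For each step $j$, and each witness $\bar w$ in $J$ for the trigger fired at that step, build an endomorphism $g_{j,\bar w}$ of $J$. It fixes $\mathrm{dom}(J_{j-1})$ and sends the fresh nulls of step $j$ to $\bar w$. At each later step, it sends the fresh nulls to any witness for the image of the trigger. Such a witness exists because $J$ is a model.

We claim that $J$ is a core if and only if all these polynomially many maps are bijective. One direction is immediate. For the other, suppose they are all bijective but some endomorphism $h$ is not. Choose such an $h$ fixing $\mathrm{dom}(J_{j-1})$ with $j$ as large as possible. Then $1\le j\le N$. Let $\bar w$ be the $h$-image of the fresh nulls of step $j$. The map $g_{j,\bar w}^{-1}\circ h$ is a non-bijective endomorphism fixing $\mathrm{dom}(J_j)$, a contradiction. ∎

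Computing the core is harder.

**Theorem 3.** *There is a fixed set $\Sigma_{col}$ of tgds for which computing the core of the chase result is NP-hard, already on ground instances $I$ on which every standard chase sequence ends within $O(|I|^2)$ steps.*

**The reduction.** We reduce from 3-colorability. Let $G$ be a loop-free graph without isolated vertices, with edges $(u_1,v_1),\dots,(u_m,v_m)$ and $m\geq 1$. The instance $I_G$ consists of $\mathit{First}(0)$, $\mathit{Last}(m)$, the atoms $\mathit{Edge}(j-1,j,u_j,v_j)$, and $\mathit{Vertex}(v)$ for each vertex $v$.

The tgds choose a color for each vertex and carry a flag along the list of edges. The flag is either a new constant $*$, meaning "proper so far", or a null $b$. From the last flag they generate the colors and the flag tables themselves. The flag $b$ regenerates all three colors of every vertex, while $*$ regenerates only the chosen ones.

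For triples $\bar y,\bar y'$, and with $a,c$ ranging over $\{1,2,3\}$, we use the abbreviations

$$\begin{aligned}
\mathsf V(v,\bar y,b)&=\bigwedge_a \big(\mathit{Col}(*,v,y_a)\wedge \mathit{Gen}(*,b,y_a,\bar y)\wedge \mathit{Gen}(*,*,y_a,y_a,y_a,y_a)\big),\\
\mathsf S(j,\bar y,\bar y',b)&=\bigwedge_{a,c}\big(\mathit{Step}(*,j,b,y_a,y'_c,b)\wedge \mathit{Step}(*,j,*,y_a,y'_c,b)\big)\wedge\bigwedge_{a\ne c}\mathit{Step}(*,j,*,y_a,y'_c,*).
\end{aligned}$$

The set $\Sigma_{col}$ consists of the following tgds. Each of the bodies of (2)–(11) also contains the atom $\mathit{Root}(r)$, which is omitted from the display.

$$\begin{aligned}
(1)\ \ &\mathit{First}(j)\to\exists r\ \mathit{Root}(r)\\
(2)\ \ &\mathit{Vertex}(v)\to\exists x\ \mathit{Col}(r,v,x)\\
(3)\ \ &\mathit{First}(j)\to \mathit{Flag}(r,j,*)\\
(4)\ \ &\mathit{Flag}(r,i,o),\mathit{Edge}(i,j,u,v),\mathit{Col}(r,u,x),\mathit{Col}(r,v,x')\to\exists o'\ \mathit{Step}(r,j,o,x,x',o')\\
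(5)\ \ &\mathit{Step}(r,j,o,x,x',o')\to \mathit{Flag}(r,j,o'),\mathit{Seen}(r,o',x,x')\\
(6)\ \ &\mathit{Seen}(r,o,y,y'),\mathit{Step}(r,j,o,x,x',o')\to \mathit{Seen}(r,o',y,y')\\
(7)\ \ &\mathit{Flag}(r,j,o),\mathit{Last}(j)\to\exists b\ \mathit{Bad}(r,o,b)\\
(8)\ \ &\mathit{Flag}(r,j,o),\mathit{Last}(j),\mathit{Col}(r,v,x)\to\exists\bar y\ \mathit{Gen}(r,o,x,\bar y)\\
(9)\ \ &\mathit{Bad}(r,o,b),\mathit{First}(j)\to \mathit{Done}(r,o,j),\mathit{Bad}(*,b,b),\mathit{Bad}(*,*,*)\\
(10)\ \ &\mathit{Done}(r,o,i),\mathit{Bad}(r,o,b),\mathit{Edge}(i,j,u,v),\mathit{Col}(r,u,x),\mathit{Col}(r,v,x'),\\
&\quad \mathit{Seen}(r,o,x,x'),\mathit{Gen}(r,o,x,\bar y),\mathit{Gen}(r,o,x',\bar y')\\
&\qquad\to \mathit{Done}(r,o,j),\mathsf V(u,\bar y,b),\mathsf V(v,\bar y',b),\mathsf S(j,\bar y,\bar y',b)\\
(11)\ \ &\mathit{Done}(r,o,j),\mathit{Last}(j)\to \mathit{Root}(*)
\end{aligned}$$

We describe the result $J_G=I_G\cup A\cup B$, writing nulls in bold. With $\mathbf o_0=*$, the part $A$ consists of

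$$\begin{gathered}
\mathit{Root}(\mathbf r),\quad \mathit{Bad}(\mathbf r,\mathbf o_m,\mathbf b),\quad \mathit{Col}(\mathbf r,v,\mathbf x_v),\quad \mathit{Gen}(\mathbf r,\mathbf o_m,\mathbf x_v,\bar{\mathbf y}^v)\qquad(v\text{ a vertex}),\\
\mathit{Flag}(\mathbf r,j,\mathbf o_j),\quad \mathit{Done}(\mathbf r,\mathbf o_m,j)\qquad(0\le j\le m),\\
\mathit{Step}(\mathbf r,j,\mathbf o_{j-1},\mathbf x_{u_j},\mathbf x_{v_j},\mathbf o_j),\quad \mathit{Seen}(\mathbf r,\mathbf o_\ell,\mathbf x_{u_j},\mathbf x_{v_j})\qquad(1\le j\le\ell\le m).
\end{gathered}$$

Let $B_0$ consist of $\mathit{Bad}(*,\mathbf b,\mathbf b)$, $\mathit{Bad}(*,*,*)$, all $\mathsf V(v,\bar{\mathbf y}^v,\mathbf b)$, and all $\mathsf S(j,\bar{\mathbf y}^{u_j},\bar{\mathbf y}^{v_j},\mathbf b)$. The part $B$ consists of $B_0$, $\mathit{Root}(*)$, $\mathit{Flag}(*,0,*)$, and the following atoms for $o\in\{*,\mathbf b\}$:

- $\mathit{Flag}(*,j,o)$ for $1\le j\le m$, and $\mathit{Done}(*,o,j)$ for $0\le j\le m$;
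- $\mathit{Seen}(*,o,\mathbf y^{u_j}_a,\mathbf y^{v_j}_c)$ for $1\le j\le m$, provided that $o=\mathbf b$ or $a\ne c$.

**Lemma 5.** *Every standard chase sequence with $\Sigma_{col}$ on $I_G$, and also the sequence of parallel rounds, ends in $J_G$ up to the names of the nulls.*

*Proof:* We first check that $J_G$ is a model. A trigger of (2)–(11) has $r=\mathbf r$ or $r=*$, and apart from input atoms it uses only $A$ or only $B$, respectively. The heads of the triggers with $r=\mathbf r$ make up the rest of $A$, together with $B_0$ and $\mathit{Root}(*)$.

Let $r=*$. The tgds (2), (4), (7) and (8) have witnesses in $B_0$. The tgds (3), (9) and (11) hold by inspection. The tgds (5) and (6) hold because a $\mathit{Step}$ atom of $B$ ends in $*$ only if it starts from the flag $*$ and has $a\ne c$.

Consider (10). If $o=\mathbf b$, then $b=\mathbf b$, $\bar y=\bar{\mathbf y}^u$ and $\bar y'=\bar{\mathbf y}^v$, so the head lies in $B$. If $o=*$, then $b=*$, $\bar y=(x,x,x)$ and $\bar y'=(x',x',x')$. The $\mathit{Seen}$ atom forces $x=\mathbf y^u_a$ and $x'=\mathbf y^v_c$ with $a\ne c$. Then $\mathsf S$ reduces to $\mathit{Step}(*,j,*,x,x',*)\in B_0$, and the other head atoms also lie in $B$.

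Now follow any chase as in the statement. Only (1) can fire first. The triggers of (2), (4), (7) and (8) with $r=\mathbf r$ fire once each, and create the remaining bold nulls. No trigger with $r=*$ exists before $\mathit{Root}(*)$ is added. That atom requires $\mathit{Done}(\mathbf r,\mathbf o_m,m)$, and hence the firing of (9) and of (10) for every edge. By then all of $B_0$ is present, so no trigger with $r=*$ ever creates a null.

The chase therefore stays inside $J_G$, and ends because each step adds an atom. By then it has produced $A$, $B_0$ and $\mathit{Root}(*)$. The rest of $B$ follows by (3), (5), (9) and (10). ∎

**Lemma 6.** *If $G$ is 3-colorable, then $J_G$ has an endomorphism that sends $\mathbf b$ to $*$ and every $\mathit{Bad}$ atom to $\mathit{Bad}(*,*,*)$. Otherwise every endomorphism of $J_G$ fixes $\mathbf b$.*

*Proof:* Given a proper coloring $\chi$, send $\mathbf r$, $\mathbf b$ and all $\mathbf o_j$ to $*$. Send $\mathbf x_v$ and all $\mathbf y^v_a$ to $\mathbf y^v_{\chi(v)}$. The images of the $\mathit{Step}$ and $\mathit{Seen}$ atoms lie in $B$ because $\chi$ is proper. The images of the other atoms of $A\cup B$ lie in $B$ for any $\chi$.

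Conversely, let $h$ be an endomorphism. The atom $\mathit{Bad}(*,\mathbf b,\mathbf b)$ forces $h(\mathbf b)\in\{*,\mathbf b\}$. The $\mathit{Col}$ atoms force $h(\mathbf y^v_1)=\mathbf y^v_{\chi(v)}$ for some map $\chi$. If $h(\mathbf b)=*$, the image of $\mathit{Step}(*,j,\mathbf b,\mathbf y_1^{u_j},\mathbf y_1^{v_j},\mathbf b)$ shows that $\chi(u_j)\ne\chi(v_j)$ for every $j$. So $\chi$ is a proper coloring. ∎

*Proof of Theorem 3:* By Lemma 5, every standard chase sequence has at most $|J_G|=O(m^2)$ steps. By Lemma 6, the core has exactly one $\mathit{Bad}$ atom if and only if $G$ is 3-colorable. ∎

The reduction exploits the one case that Reduce cannot handle. The null $\mathbf y_1^v$ is a second witness for the demand that created $\mathbf x_v$, and its Skolem term contains that of $\mathbf x_v$. The occurs check fails, and the semi-oblivious chase is infinite.

## 6 Complexity of matching the core chase

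The core chase is complete, but each of its rounds computes a core. One might hope that a cheaper procedure finds some universal model, not necessarily the smallest, whenever the core chase is short and its instances are small. Define the *volume* of a terminating core chase $I_0,\dots,I_T$ as $\sum_t|I_t|$.

**Theorem 4.** *There is a fixed set $\Sigma_{tree}$ of tgds with the following property. Suppose an algorithm, on every ground instance where the core chase with $\Sigma_{tree}$ terminates, outputs a universal model in time polynomial in the volume of that chase. Then NP = RP.*

*Proof:* By the theorem of Valiant and Vazirani [18], NP = RP follows if a polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one.

**The construction.** Add a new first argument to every relation of $\Sigma_{col}$, filled in each tgd by one new variable $g$. The tgds then process several graphs independently. Obtain $\Sigma_{tree}$ by adding the following, where $0$ and $\epsilon$ are constants.

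$$\begin{aligned}
(12)\ \ &\mathit{Tick}(i),\mathit{Succ}(i,j)\to \mathit{Tick}(j)\\
(13)\ \ &\mathit{Tick}(i),\mathit{End}(i)\to \mathit{Node}(0,\epsilon)\\
(14)\ \ &\mathit{Node}(i,p),\mathit{Choice}(i,j,g),\mathit{Bad}(g,*,b,b)\to\exists q\ \mathit{Child}(g,b,p,q),\mathit{Node}(j,q)\\
(15)\ \ &\mathit{Node}(i,p),\mathit{Choice}(i,j,g),\mathit{Bad}(g,*,b,b)\to \mathit{Child}(g,*,p,*),\mathit{Child}(g,b,*,*),\mathit{Node}(j,*)
\end{aligned}$$

Let $\phi$ have $d$ variables and exactly one satisfying assignment $w$. For $1\le i\le d$ and $c\in\{0,1\}$, compute a graph $G_{i,c}$ that is 3-colorable if and only if some satisfying assignment gives variable $i$ a value other than $c$. Thus $G_{i,c}$ is not 3-colorable exactly when $c=w_i$.

The input contains a copy of each $I_{G_{i,c}}$, tagged with a constant $g_{i,c}$, and the atoms $\mathit{Choice}(i-1,i,g_{i,c})$. Let $L$ be the total number of atoms in the instances $J_{G_{i,c}}$. The input also contains $\mathit{Tick}(0)$, $\mathit{End}(L)$, and $\mathit{Succ}(j-1,j)$ for $1\le j\le L$.

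Let $P_t$ be the result of $t$ rounds, without taking cores. By Lemma 5, all copies of the $J_{G_{i,c}}$ are complete after round $L$. Write $\mathbf b_g$ for the null $\mathbf b$ of the copy tagged $g$.

Round $L+1$ adds $\mathit{Node}(0,\epsilon)$. Round $L+1+i$ builds level $i$. It fires (14) and (15) once for each node $p$ of level $i-1$, each $g\in\{g_{i,0},g_{i,1}\}$, and each $b\in\{*,\mathbf b_g\}$. Call the new null $q(g,b,p)$. The instance $P=P_{L+1+d}$ is a universal model. In it we single out the path

$$p_0=\epsilon,\qquad p_i=q(g_{i,w_i},\mathbf b_{g_{i,w_i}},p_{i-1})\quad(1\le i\le d).$$

**The core chase has polynomial volume.** Define a map $e$ as follows. On each copy with a 3-colorable graph, it is the endomorphism of Lemma 6. It fixes the other copies and all $p_i$. It sends every other $q(g,b,p)$ to $*$.

The $\mathit{Child}$ atom ending in $p_i$ is fixed. Consider any other atom $\mathit{Child}(g,b,p,q)$ of level $i$. Then $e(q)=*$, and either $e(b)=*$ or $e(p)=*$. Indeed, if neither held, we would have $g=g_{i,w_i}$, $b=\mathbf b_g$ and $p=p_{i-1}$, and so $q=p_i$. The image is thus $\mathit{Child}(g,*,e(p),*)$ or $\mathit{Child}(g,e(b),*,*)$. Here $e(p)$ is a node of level $i-1$, so (15) adds this atom in the same round. The $\mathit{Node}$ atoms are preserved as well, since (15) adds $\mathit{Node}(i,*)$.

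Hence $e$ is an endomorphism of $P_t$ for every $t\ge L$, and its image has $O(L+d)$ atoms. For $t<L$, the instance $P_t$ itself has $O(L+d)$ atoms. Rounds preserve homomorphic equivalence, so the $t$-th instance of the core chase is isomorphic to the core of $P_t$. The core chase therefore ends within $L+1+d$ rounds, and its volume is $O((L+d)^2)$.

**Every universal model reveals $w$.** Let $M$ be a universal model, with homomorphisms $f:P\to M$ and $h:M\to P$. The map $h\circ f$ sends each tagged copy into itself. By Lemma 6 it fixes $\mathbf b_g$ for $g=g_{i,w_i}$. By induction it fixes every $p_i$, because $p_i$ is the only $q$ with $\mathit{Child}(g,\mathbf b_g,p_{i-1},q)\in P$ for this $g$.

A *branch* is a sequence of atoms $\mathit{Child}(g_{i,c_i},b_i,q_{i-1},q_i)$ for $i=1,\dots,d$. It ends in $q_d$ and spells $c_1\dots c_d$. Some branch of $M$ ends in $f(p_d)$, and $h$ maps every such branch to a branch of $P$ ending in $p_d$. In $P$, each $p_i$ with $i\ge1$ is the last argument of exactly one $\mathit{Child}$ atom. So every branch of $M$ ending in $f(p_d)$ spells $w$.

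Now run the assumed algorithm. It returns some $M$ in time polynomial in $|\phi|$. For each value of $M$, find by graph search one branch ending in it, if there is one, and test the assignment it spells. This finds $w$ in polynomial time. ∎

## 7 Conclusions

On ground instances, the core can be extracted from a successful chase by unification, both for weakly acyclic tgds with egds and for tgds whose semi-oblivious chase terminates on the instance. The exponent depends only on the number of head atoms, and for fixed dependencies with single-atom heads the time is almost linear. A short standard chase gives no such guarantee unless P = NP. A core chase of small volume does not even guarantee that a universal model can be found efficiently, unless NP = RP. This gives a further reason for the preference for the semi-oblivious chase expressed in [12].

Two questions remain open. The first is whether Theorem 3 holds for a set whose standard chase is polynomial on all instances. The second is whether an exponent independent of depth is possible for stratified sets, which Theorem 1 does not cover. Contrary to an inclusion stated in [12], c-stratification does not imply termination of the semi-oblivious chase. The tgd $R(x,y)\to\exists z\,R(y,z),R(z,y)$ never creates a new violation of itself, so it is c-stratified, yet its semi-oblivious chase on $\{R(a,b)\}$ is infinite.

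## References

[1] M. Abily. Implementing the core chase for the description logic ALC. Internship report, 2021.

[2] M. Calautti, G. Gottlob, and A. Pieris. Non-uniformly terminating chase: size and complexity. In *PODS*, 2022.

[3] B. ten Cate, L. Chiticariu, P. G. Kolaitis, and W.-C. Tan. Laconic schema mappings: computing core universal solutions by means of SQL queries. arXiv:0903.1953, 2009.

[4] A. Deutsch, A. Nash, and J. B. Remmel. The chase revisited. In *PODS*, 2008.

[5] P. J. Downey, R. Sethi, and R. E. Tarjan. Variations on the common subexpression problem. *J. ACM*, 27(4), 1980.

[6] S. Ellmauthaler, M. Krötzsch, and S. Mennicke. Answering queries with negation over existential rules. In *AAAI*, 2022.

[7] R. Fagin, P. G. Kolaitis, R. J. Miller, and L. Popa. Data exchange: semantics and query answering. *Theor. Comput. Sci.*, 336(1), 2005.

[8] R. Fagin, P. G. Kolaitis, and L. Popa. Data exchange: getting to the core. *ACM Trans. Database Syst.*, 30(1), 2005.

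[9] L. Gerlach. *Chase-Based Computation of Cores for Existential Rules*. Diploma thesis, TU Dresden, 2021.

[10] G. Gottlob. Computing cores for data exchange: new algorithms and practical solutions. In *PODS*, 2005.

[11] G. Gottlob and A. Nash. Efficient core computation in data exchange. *J. ACM*, 55(2), 2008.

[12] G. Grahne and A. Onet. The data-exchange chase under the microscope. arXiv:1407.2279, 2014.

[13] M. Krötzsch. Computing cores for existential rules with the standard chase and ASP. In *KR*, 2020.

[14] B. Marnette. Generalized schema-mappings: from termination to tractability. In *PODS*, 2009.

[15] R. Pichler and V. Savenkov. Towards practical feasibility of core computation in data exchange. *Theor. Comput. Sci.*, 411(7–9), 2010.

[16] V. Savenkov. Algorithms for core computation in data exchange. In *Data Exchange, Integration, and Streams*, Dagstuhl Follow-Ups 5, 2013.

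[17] C. C. Sims. Computational methods in the study of permutation groups. In *Computational Problems in Abstract Algebra*, Pergamon, 1970.

[18] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 47, 1986.
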